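# Strongly Tangentially Transversal Subfamilies of a Transversal Family of Sets

Claude

*Autonomous unpublished manuscript*

Ribarska and Tasheva proved that finitely many strongly tangentially transversal sets are transversal. The converse is false, and we study how many sets have to be removed from a finite transversal family in order to make it true. In dimension $d$ the optimal number is $d-1$. For families with transversality constant greater than $\alpha\in(0,1)$ in an infinite dimensional Hilbert space it is exactly $\lceil\alpha^{-2}\rceil-2$. In a Banach space a bound depending only on $\alpha$ and on the space exists if and only if the space is reflexive and B-convex. The lower bounds come from a construction of transversal sets with prescribed finite dimensional Clarke tangent cones. In infinite dimensions they remain valid if the remaining sets are only required to have the normal intersection property for Clarke normal cones.

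*Keywords:* Transversality, strong tangential transversality, hypertangent, normal intersection property, colourful Carathéodory theorem, Rademacher type, reflexivity.

*2020 Mathematics Subject Classification:* 49J52, 49J53, 46B07, 46B10, 52A35.

## 1. Introduction

Transversality is a basic qualification condition of variational analysis. It requires that small translates of several sets still meet near the reference point, and its strength is measured by a number, the transversality constant. The calculus of Clarke normal cones needs more. Rockafellar's intersection rule [18] assumes that one of the two sets has a hypertangent. Bivas, Krastanov and Ribarska [4] replaced this assumption by strong tangential transversality, which is formulated through the uniform tangent sets of [9].

In [17] Ribarska and Tasheva defined strong tangential transversality for $n$ closed subsets of a Banach space. They proved that it implies both transversality and the normal intersection property for Clarke normal cones, and that for convex sets it is equivalent to transversality. Without convexity the equivalence fails already for two sets (cf. [16]). These results do not tell how badly it fails when $n$ is large. For instance, they allow arbitrarily large transversal families in the plane in which no two sets are strongly tangentially transversal.

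We show that in many spaces the failure is confined to a number of sets which does not depend on $n$. Let $e_X(\alpha)$ be the least $e$ such that every finite family of closed subsets of $X$ with transversality constant greater than $\alpha$ becomes strongly tangentially transversal after at most $e$ of its members are removed. If $\dim X=d<\infty$, then $e_X(0)=d-1$. If $X$ is a Hilbert space and $0<\alpha<1$, then
$$e_X(\alpha)=\min\{\dim X-1,\ \lceil\alpha^{-2}\rceil-2\}.$$
In particular, in a Hilbert space a transversality constant greater than $1/\sqrt2$ implies strong tangential transversality of the whole family. This threshold is sharp in dimension at least two.

For an arbitrary Banach space and $0<\alpha<1$, the number $e_X(\alpha)$ is finite if and only if $X$ is reflexive and B-convex. If such a space is infinite dimensional, then $e_X(\alpha)=\alpha^{-q_0+o(1)}$ as $\alpha\to0$, where $q_0$ is conjugate to the supremum of the Rademacher types of $X^*$. A version for infinite families characterizes reflexivity.

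The lower bounds are obtained by removing from the space a sequence of convex holes which accumulate at the origin. In infinite dimensions the holes can be chosen so that every finite subfamily with at least two members fails the normal intersection property. So these bounds cannot be avoided by replacing strong tangential transversality with another sufficient condition for that property. The closest earlier examples known to us concern two sets. They are the one in [16] and Example 3.19 in [4], where a sum of two Clarke normal cones in the dual of $\ell_\infty$ is not weak$^*$ closed.

For the upper bounds we regard the normals to each set as a colour class. The known dual condition for transversality (cf. Kruger [10]) then says that colourful convex combinations stay away from the origin. In finite dimensions the combinatorial fact we need is known. It is a strengthening of Bárány's colourful Carathéodory theorem [3], found in [2] and [7] and extended by Holmsen [6]. In infinite dimensions we use Maurey's method of random selection [15], as in the no-dimensional theorems of [1]. Ivanov and Kadets [8] proved the optimality of such theorems by means of the Maurey–Pisier theorem, which plays the same role here. To our knowledge, the resulting converse to the theorem of Ribarska and Tasheva, the exact count in Hilbert spaces, and the examples, including those which show that reflexivity is needed, are new.

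Section 2 collects definitions and quoted results. Section 3 shows that, under the above assumptions on the space, most members of a large transversal family have a common hypertangent. Section 4 contains the construction. The two are combined in Section 5.

## 2. Preliminaries

Throughout, $X$ is a nonzero real Banach space, and $\bar{\mathbf B}$, $\bar{\mathbf B}^*$ are the closed unit balls of $X$ and $X^*$. Families of sets are indexed, so repetitions are allowed. For a family $(\Omega_i)_{i\in I}$ and $J\subset I$ we write $\Omega_J:=\bigcap_{i\in J}\Omega_i$.

**Definition 2.1.** (cf. [17]) The sets $\Omega_1,\dots,\Omega_n\subset X$ are *transversal* at their common point $x_0$ with constants $\alpha,\delta_1,\delta_2>0$ if for all $\rho\in(0,\delta_1)$, $\omega_i\in\Omega_i\cap(x_0+\delta_2\bar{\mathbf B})$ and $x_i\in\alpha\rho\bar{\mathbf B}$ there is $z\in\rho\bar{\mathbf B}$ such that
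$$\omega_i+x_i+z\in\Omega_i,\qquad i=1,\dots,n.$$
The *transversality constant* is the supremum of all $\alpha$ for which such $\delta_1,\delta_2$ exist, and it is $0$ if there are none. An arbitrary family is *uniformly transversal* at $x_0$ if all its finite subfamilies are transversal at $x_0$ with the same three constants (cf. [11]). $\square$

Transversality passes to subfamilies with the same constants. Hence a finite transversal family is uniformly transversal.

**Definition 2.2.** ([9], [4], [17]) Let $S\subset X$ be closed and $x_0\in S$. A bounded set $D$ is a *uniform tangent set* to $S$ at $x_0$ if for every $\varepsilon>0$ there is $\delta>0$ such that $S$ meets $x+t(v+\varepsilon\bar{\mathbf B})$ whenever $v\in D$, $x\in S\cap(x_0+\delta\bar{\mathbf B})$ and $t\in[0,\delta]$. Closed sets $\Omega_1,\dots,\Omega_n$ are *strongly tangentially transversal* at their common point $x_0$ if they have uniform tangent sets $D_1,\dots,D_n$ at $x_0$ which are transversal at the origin. $\square$

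The Clarke tangent cone $\hat T_S(x_0)$ consists of all $v$ such that $\{v\}$ is a uniform tangent set. Its polar is the Clarke normal cone $N_S(x_0)$. A finite family $(\Omega_i)_{i\in J}$ has the *normal intersection property* at $x_0$ if
$$N_{\Omega_J}(x_0)\subset\sum_{i\in J}N_{\Omega_i}(x_0).$$
This is the sum rule for the Clarke subdifferentials of the indicator functions.

**Theorem 2.3.** ([17], Theorem 4.6 and Proposition 5.4) *If finitely many closed subsets of a Banach space are strongly tangentially transversal at $x_0$, then they are transversal at $x_0$ and have the normal intersection property there.*

A vector $v$ is a *hypertangent* to $S$ at $x_0$ if for some $\beta,\delta>0$
$$\big(S\cap(x_0+\delta\bar{\mathbf B})\big)+t(v+\beta\bar{\mathbf B})\subset S\qquad\text{for all }t\in[0,\delta].\tag{1}$$
The hypertangents form an open cone. If it is nonempty, $S$ is called *epi-Lipschitz* at $x_0$.

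**Remark 2.4.** (a) A family consisting of one set is strongly tangentially transversal, with $D=\{0\}$.

(b) Strong tangential transversality is preserved if we add a set having $x_0$ in its interior. Indeed, $\bar{\mathbf B}$ is a uniform tangent set to such a set. Adding $\bar{\mathbf B}$ to a family transversal at the origin only requires decreasing $\delta_1$ and $\delta_2$.

(c) Finitely many closed sets with a common hypertangent $v$ at $x_0$ are strongly tangentially transversal at $x_0$. To see this, assume that $\|v\|=1$ and that (1) holds for all the sets with the same $\beta\in(0,1)$. Then $D:=\bigcup_{0\le s\le1}s(v+\beta\bar{\mathbf B})$ is a uniform tangent set to each of them. If $\omega_i\in D$ and $\|\omega_i\|\le(1-\beta)/2$, then $\omega_i\in s_i(v+\beta\bar{\mathbf B})$ with $s_i\le1/2$. So for $\rho\in(0,1/2)$ and $\|x_i\|\le\beta\rho$ we have
$$\omega_i+x_i+\rho v\in(s_i+\rho)(v+\beta\bar{\mathbf B})\subset D.$$
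Thus any number of copies of $D$ are transversal at the origin. $\square$

A functional $g\in X^*$ is a *Fréchet normal* to $S$ at $x\in S$ if for every $\varepsilon>0$ we have $g(y-x)\le\varepsilon\|y-x\|$ for all $y\in S$ near $x$. The next statement is Zagrodny's mean value inequality [19], in its version for Fréchet subgradients, applied to an indicator function.

**Proposition 2.5.** (cf. [13], Corollary 3.50) *Let $S$ be a closed subset of a reflexive space, and let $a\in S$, $b\notin S$ and $\eta>0$. Then there are $x\in S$ with $d(x,[a,b])<\eta$ and a Fréchet normal $g$ to $S$ at $x$ such that $g(b-a)>0$.*

A Banach space $Y$ has *type* $p\in[1,2]$ with constant $T$ if
$$\mathbb E\Big\|\sum_i\epsilon_iy_i\Big\|\le T\Big(\sum_i\|y_i\|^p\Big)^{1/p}$$
for all finite sequences in $Y$, where the $\epsilon_i$ are independent symmetric signs. Let $p(Y)$ be the supremum of the types of $Y$. The space $X$ is *B-convex* if $p(X)>1$, and this is equivalent to $p(X^*)>1$ (cf. [12], [8]).

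**Theorem 2.6.** (Maurey–Pisier, [12]) *Let $Y$ be an infinite dimensional Banach space and $p=p(Y)$. For every $k\in\mathbb N$ and $c\in(0,1)$ there are $y_1,\dots,y_k$ in the unit ball of $Y$ such that $\|\sum t_iy_i\|\ge c(\sum|t_i|^p)^{1/p}$ for all real $t_1,\dots,t_k$.*

## 3. Common hypertangents to transversal sets

**Definition 3.1.** Let $\alpha>0$. A family $(K_i)_{i\in I}$ of subsets of $\bar{\mathbf B}^*$ is *$\alpha$-independent* if
$$\Big\|\sum_{i\in J}t_if_i\Big\|\ge\alpha\sum_{i\in J}t_i$$
for every finite $J\subset I$ and all $f_i\in K_i$, $t_i\ge0$, $i\in J$. $\square$

Only one functional is taken from each $K_i$. The convex hull of a single $K_i$ may contain the origin.

The first lemma reduces our problem to a question about such families. Its part (a) is the dual necessary condition for transversality (cf. [10]).

**Lemma 3.2.** *Let $X$ be reflexive and let the closed sets $\Omega_i$, $i\in I$, be uniformly transversal at $x_0$ with constants $\alpha,\delta_1,\delta_2$. Let $K_i$ be the set of all $f\in X^*$ of norm one such that $-f$ is a Fréchet normal to $\Omega_i$ at some point of $\Omega_i\cap(x_0+\delta_2\bar{\mathbf B})$. Then:*

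(a) *the family $(K_i)_{i\in I}$ is $\alpha$-independent;*

(b) *if $\|v\|=1$, $0<\beta\le1$ and $f(v)\ge\beta$ for all $f\in K_i$, then* (1) *holds for $S=\Omega_i$ with $\delta=\delta_2/4$;*

(c) *if $x_0$ is a boundary point of $\Omega_i$, then $K_i\neq\emptyset$.*

**Proof.** (a) Let $J$ be finite. For $i\in J$ let $f_i\in K_i$ correspond to the point $\omega_i$, and let $t_i\ge0$ and $u_i\in\bar{\mathbf B}$. For each $\rho\in(0,\delta_1)$ there is $z_\rho\in\rho\bar{\mathbf B}$ with $\omega_i-\alpha\rho u_i+z_\rho\in\Omega_i$ for all $i\in J$. Hence $f_i(z_\rho-\alpha\rho u_i)\ge-o(\rho)$ as $\rho\to0$. Multiplying by $t_i$ and summing, we obtain
$$\rho\Big\|\sum_{i\in J} t_if_i\Big\|\ge\alpha\rho\sum_{i\in J} t_if_i(u_i)-o(\rho).$$
Now divide by $\rho$, let $\rho\to0$ and take the supremum over the $u_i$.

(b) Suppose that $a+tw\notin\Omega_i$ for some $a\in\Omega_i\cap(x_0+\delta\bar{\mathbf B})$, $t\in(0,\delta]$ and $w\in v+\beta\bar{\mathbf B}$. The segment $[a,a+tw]$ lies in $x_0+3\delta\bar{\mathbf B}$. Proposition 2.5 with $\eta=\delta$ therefore gives $f\in K_i$ with $f(w)<0$. But $f(w)\ge f(v)-\beta\ge0$.

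(c) If $K_i=\emptyset$, then (b) applies to every unit vector, and so $x_0+\delta\bar{\mathbf B}\subset\Omega_i$. $\square$

The next lemma is the main tool of this section. Part (c) is known (cf. [2], [7] for $n=d+1$, and [6]), and we include a proof based on the idea of [2] and [7]. With $r-1$ in place of $r-2$, part (b) can also be obtained from the perceptron argument of Novikoff [14]. The number $r-2$ will turn out to be optimal.

**Lemma 3.3.** *Let $X$ be reflexive, let $K_1,\dots,K_n$ be nonempty $\alpha$-independent subsets of $\bar{\mathbf B}^*$, and let $r\in\{1,\dots,n\}$. For $v\in X$ put $m_i(v):=\inf\{f(v):f\in K_i\}$.*

(a) *Suppose that $X^*$ has type $p>1$ with constant $T$, that $1/p+1/q=1$, and that $\beta:=\alpha-2Tr^{-1/q}>0$. Then there is a unit vector $v$ with $m_i(v)\ge\beta$ for all but at most $r-1$ indices $i$.*

(b) *If $X$ is a Hilbert space and $r>\alpha^{-2}$, then there is a unit vector $v$ with $m_i(v)>0$ for all but at most $r-2$ indices $i$.*

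(c) *If $\dim X=d<n$, then there is a unit vector $v$ with $m_i(v)>0$ for all but at most $d-1$ indices $i$.*

**Proof.** Put $C_i:=\overline{\operatorname{co}}\,K_i$, $\Lambda:=\{\lambda\in[0,1]^n:\sum\lambda_i=r\}$ and
$$Z:=\Big\{\sum_{i=1}^n\lambda_iy_i:\ \lambda\in\Lambda,\ y_i\in C_i\Big\}.$$
The set $Z$ is convex and weakly compact. For $v\in X$, the minimum of $f(v)$ over $f\in Z$ is the sum of the $r$ smallest numbers among $m_1(v),\dots,m_n(v)$.

Let $\lambda\in\Lambda$ and $y_i\in\operatorname{co}K_i$. Choose independent random vectors $\xi_i$ as follows. With probability $1-\lambda_i$ let $\xi_i=0$. Otherwise draw $\xi_i$ from $K_i$ according to the weights of a convex combination representing $y_i$. Then $\mathbb E\xi_i=\lambda_iy_i$. The expected number of nonzero $\xi_i$ is $r$, so $\alpha$-independence gives
$$\mathbb E\Big\|\sum\xi_i\Big\|\ge\alpha r.\tag{2}$$

(a) Let $(\xi_i')$ be an independent copy of $(\xi_i)$. Symmetrization, the type inequality and Jensen's inequality yield
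$$\mathbb E\Big\|\sum(\xi_i-\mathbb E\xi_i)\Big\|\le\mathbb E\Big\|\sum\epsilon_i(\xi_i-\xi_i')\Big\|\le2T\,\mathbb E\Big(\sum\|\xi_i\|^p\Big)^{1/p}\le2Tr^{1/p}.$$
Together with (2) this gives $\|\sum\lambda_iy_i\|\ge\beta r$. By continuity $d(0,Z)\ge\beta r$. Since $X$ is reflexive, the separation theorem provides a unit vector $v\in X$ with $f(v)\ge\beta r$ for all $f\in Z$. Hence the $r$-th smallest of the numbers $m_i(v)$ is at least $\beta$.

(b) We identify $X^*$ with $X$. Since $\alpha\le1$, we have $r\ge2$. By independence,
$$\mathbb E\Big\|\sum\xi_i\Big\|^2=\Big\|\sum\mathbb E\xi_i\Big\|^2+\sum\big(\mathbb E\|\xi_i\|^2-\|\mathbb E\xi_i\|^2\big).$$
So (2) implies
$$\alpha^2r^2\le\Big\|\sum\lambda_iy_i\Big\|^2+r-\sum\lambda_i^2\|y_i\|^2.\tag{3}$$
By continuity, (3) holds for all $y_i\in C_i$ and $\lambda\in\Lambda$.

Let $u=\sum\lambda_iy_i$ be the element of least norm in $Z$. As $\alpha^2r>1$, inequality (3) shows that $u\ne0$. Write $m_i:=m_i(u)$ and renumber the sets so that $m_1\le\dots\le m_n$. The minimum of $\langle\cdot,u\rangle$ on $Z$ is $\|u\|^2$, that is,
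$$m_1+\dots+m_r=\|u\|^2.$$
It suffices to prove that $m_{r-1}>0$. Assume the contrary. Then $m_r\ge\|u\|^2>0\ge m_i$ for all $i<r$. Moreover,
$$\|u\|^2=\sum_{i=1}^n\lambda_i\langle y_i,u\rangle\ge\sum_{i<r}\lambda_im_i+\Big(r-\sum_{i<r}\lambda_i\Big)m_r=\|u\|^2+\sum_{i<r}(1-\lambda_i)(m_r-m_i).$$
Therefore $\lambda_i=1$ for $i<r$, and $\sum_{i\ge r}\lambda_i=1$.

Put $K':=\bigcup_{i\ge r}K_i$ and $y:=\sum_{i\ge r}\lambda_iy_i\in\overline{\operatorname{co}}\,K'$. From $\langle y,u\rangle\ge m_r\ge\|u\|^2$ we get $\|y\|\ge\|u\|$. The $r$ sets $K_1,\dots,K_{r-1},K'$ are again $\alpha$-independent. We apply (3) to them, with all weights equal to one and with the vectors $y_1,\dots,y_{r-1},y$. This gives
$$\alpha^2r^2\le\|u\|^2+r-\|y\|^2\le r,$$
a contradiction.

(c) Passing to closures, we may assume that the $K_i$ are compact. Fix a scalar product on $X^*$, with norm $\|\cdot\|_2$. Call a convex combination *colourful* if it uses at most one point of each $K_i$. Let $u$ be a colourful combination of least norm $a:=\|u\|_2>0$. Represent it with as few terms as possible, say $u=\sum_{i=1}^k\lambda_if_i$ with $f_i\in K_i$ and $\lambda_i>0$.

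By the minimality of $a$ we have $\langle f_i,u\rangle=a^2$ for $i\le k$. By the minimality of $k$ the $f_i$ are affinely independent. They lie in a hyperplane which misses the origin, so they are linearly independent and $k\le d$. If $j>k$ and $f\in K_j$, the segment $[u,f]$ consists of colourful combinations, and hence $\langle f,u\rangle\ge a^2$.

Thus the functional $\langle\cdot,u\rangle$, regarded as an element of $X$ and normalized, has the required property unless $k=d$ and there are $g_i\in K_i$ with $\langle g_i,u\rangle\le0$ for all $i\le d$. In this remaining case define $\Phi:\mathbb R^d\to X^*$ by
$$\Phi(t):=\sum_{i=1}^d(t_i^+f_i+t_i^-g_i),\qquad t_i^\pm:=\max\{\pm t_i,0\}.$$
This map is continuous and $\|\Phi(t)\|_2\ge a\sum|t_i|$, so it is proper. If $\Phi(t)=u$, then $\sum|t_i|\le1$ and $a^2=\langle\Phi(t),u\rangle\le a^2\sum t_i^+$. This forces $t\ge0$, and then $t=\lambda$. Near $\lambda$ the map $\Phi$ coincides with a linear isomorphism. Its Brouwer degree is therefore $\pm1$, and it is surjective. Taking $f\in K_{d+1}$ and $t$ with $\Phi(t)+f=0$, we contradict $\alpha$-independence. $\square$

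**Theorem 3.4.** *Let $X$ be reflexive and let $x_0$ be a boundary point of each of the closed sets $\Omega_1,\dots,\Omega_n$. Suppose that the sets are transversal at $x_0$ with constants $\alpha,\delta_1,\delta_2$, and let $r\in\{1,\dots,n\}$. Then all but at most $e$ of the sets have a common hypertangent at $x_0$ in each of the following cases:*

(a) *$X^*$ has type $p>1$ with constant $T$, $1/p+1/q=1$, $r>(2T/\alpha)^q$ and $e=r-1$;*

(b) *$X$ is a Hilbert space, $r>\alpha^{-2}$ and $e=r-2$;*

(c) *$\dim X=d<n$ and $e=d-1$.*

*In case* (a) *the remaining sets satisfy* (1) *with a common unit vector $v$, with $\beta=\alpha-2Tr^{-1/q}$ and with $\delta=\delta_2/4$.*

**Proof.** The sets $K_i$ of Lemma 3.2 are nonempty and $\alpha$-independent. Apply Lemma 3.3 and then Lemma 3.2(b). $\square$

## 4. Transversal sets with prescribed Clarke tangent cones

To verify transversality it is enough to solve the inclusions of Definition 2.1 approximately. The proof is the classical iteration of Lyusternik and Graves (cf. [5]).

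**Lemma 4.1.** *Let $\Omega_1,\dots,\Omega_n$ be closed subsets of $X$ containing $x_0$, and let $0<\varepsilon<\gamma$ and $\delta>0$. Suppose that for all $\rho\in(0,\delta)$, $\omega_i\in\Omega_i\cap(x_0+\delta\bar{\mathbf B})$ and $x_i\in\gamma\rho\bar{\mathbf B}$ there are $z\in\rho\bar{\mathbf B}$ and $\omega_i'\in\Omega_i$ with*
$$\|\omega_i+x_i+z-\omega_i'\|\le\varepsilon\rho,\qquad i=1,\dots,n.$$
*Then the sets are transversal at $x_0$ with constants $\gamma-\varepsilon$, $\delta/(2+4\gamma)$ and $\delta/2$.*

**Proof.** Let $0<\rho<\delta/(2+4\gamma)$, $\omega_i\in\Omega_i\cap(x_0+\frac\delta2\bar{\mathbf B})$ and $\|x_i\|\le(\gamma-\varepsilon)\rho$. Put $\kappa:=\varepsilon/\gamma$ and $\rho_j:=(1-\kappa)\kappa^j\rho$ for $j\ge0$. Starting from $\omega_i^0:=\omega_i$ and $x_i^0:=x_i$, we construct $\omega_i^j\in\Omega_i$, $x_i^j\in\gamma\rho_j\bar{\mathbf B}$ and $z_j\in\rho_j\bar{\mathbf B}$ such that
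$$\omega_i^j+x_i^j=\omega_i+x_i+z_0+\dots+z_{j-1}.$$
This identity implies $\|\omega_i^j-\omega_i\|\le(1+2\gamma)\rho<\delta/2$. So the hypothesis applies to $\rho_j,\omega_i^j,x_i^j$ and gives $z_j$ and $\omega_i^{j+1}$. We continue with $x_i^{j+1}:=\omega_i^j+x_i^j+z_j-\omega_i^{j+1}$, whose norm is at most $\varepsilon\rho_j=\gamma\rho_{j+1}$.

The vector $z:=\sum_jz_j$ satisfies $\|z\|\le\rho$, and $\omega_i+x_i+z=\lim_j\omega_i^j\in\Omega_i$. $\square$

In the following construction the Clarke tangent cones are prescribed inside a finite dimensional subspace, and their choice has no effect on the constants of transversality that we obtain.

**Theorem 4.2.** *Let $F$ be a finite dimensional proper subspace of $X$, let $\emptyset\ne I\subset\mathbb N$, and let $0<\alpha<\theta\le1$. For $i\in I$ let $G_i\subset F$ be a closed convex cone, and let $Q_i\subset\bar{\mathbf B}^*$ be a nonempty set of functionals vanishing on $F$. Assume that*

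(i) *$\sup_{f\in Q_i}f(x)\ge0$ for all $x\in X$ and $i\in I$;*

(ii) *for every finite $J\subset I$ and every choice of $f_i\in Q_i$, $i\in J$, there is $z\in\bar{\mathbf B}$ with $f_i(z)\ge\theta$ for all $i\in J$.*

*Then there are closed sets $\Omega_i$, $i\in I$, uniformly transversal at the origin with first constant $\alpha$, such that*
$$\hat T_{\Omega_J}(0)=\bigcap_{i\in J}G_i\qquad\text{for every nonempty finite }J\subset I.\tag{4}$$

**Proof.** Put $\varepsilon:=(\theta-\alpha)/4$, $\gamma:=\theta-3\varepsilon$ and $\eta:=\varepsilon/32$. Let $|x|$ denote the seminorm $d(x,F)$. Define
$$\varphi_i(x):=\sup_{f\in Q_i}f(x)+\varepsilon\,d(-x,G_i).$$
The function $\varphi_i$ is sublinear and Lipschitz with constant $2$. By (i) we have $\varphi_i(x)\ge\varepsilon|x|$. Also, $\varphi_i(-v)=0$ if and only if $v\in G_i$.

*The sets.* Since $F$ is finite dimensional and proper, there is $b\in X$ with $\|b\|=|b|=1$. Fix a map $\iota:\mathbb N\to I$ which takes every value infinitely often. Put $b_l:=2^{-l}b$, $r_l:=\varepsilon\eta2^{-l}$ and
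$$H_l:=\{x:\varphi_{\iota(l)}(x-b_l)<r_l\},\qquad\Omega_i:=X\setminus\bigcup_{\iota(l)=i}H_l.$$
We call the open sets $H_l$ *holes*.

The hole $H_l$ and the level set $\Sigma_l:=\{x:\varphi_{\iota(l)}(x-b_l)=r_l\}$ lie in
$$U_l:=\{x:|x-b_l|\le\eta2^{-l}\}.$$
No $U_l$ contains the origin, so $0\in\Omega_i$. If $l<m$, $x\in U_l$ and $y\in U_m$, then
$$\|x-y\|\ge|x-y|\ge2^{-l-1}-2\eta2^{-l}\ge2^{-l-2}.\tag{5}$$
In particular, $\Sigma_l$ meets no hole, and so it is contained in every $\Omega_i$.

If $x\in H_l$, then $|x+2\eta2^{-l}b-b_l|\ge\eta2^{-l}$, whence $\varphi_{\iota(l)}(x+2\eta2^{-l}b-b_l)\ge r_l$. By continuity,
$$\Sigma_l\cap(x+2\eta2^{-l}\bar{\mathbf B})\ne\emptyset\qquad\text{for every }x\in H_l.\tag{6}$$

*Transversality.* Let $J\subset I$ be finite, $\rho>0$, $\omega_i\in\Omega_i$ and $\|x_i\|\le\gamma\rho$ for $i\in J$. Call $H_l$ *large* if $2^{-l}>16\rho$. By (5), the ball $\omega_i+2\rho\bar{\mathbf B}$ meets at most one large hole. If it meets a large hole $H_l$ with $\iota(l)=i$, choose $f_i\in Q_i$ with
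$$f_i(\omega_i-b_l)\ge\sup_{f\in Q_i}f(\omega_i-b_l)-\varepsilon\rho.$$
Otherwise choose $f_i\in Q_i$ arbitrarily.

By (ii) there is $z\in\rho\bar{\mathbf B}$ with $f_i(z)\ge\theta\rho$ for all $i\in J$. The vectors $y_i:=x_i+z$ satisfy $\|y_i\|\le2\rho$ and $f_i(y_i)\ge3\varepsilon\rho$. For the large hole $H_l$ used in the choice of $f_i$, if there is one, we obtain
$$\begin{aligned}\varphi_i(\omega_i+y_i-b_l)&\ge f_i(\omega_i-b_l)+3\varepsilon\rho+\varepsilon\,d(b_l-\omega_i,G_i)-2\varepsilon\rho\\&\ge\varphi_i(\omega_i-b_l)\ge r_l.\end{aligned}$$
So $\omega_i+y_i$ either belongs to $\Omega_i$ or lies in a hole which is not large. In the second case (6) gives a point of $\Omega_i$ at distance at most $32\eta\rho=\varepsilon\rho$ from it. Lemma 4.1 with $\delta=1$ now shows that $(\Omega_i)_{i\in J}$ is transversal at the origin. The first constant is $\gamma-\varepsilon=\alpha$, and none of the constants depends on $J$.

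*The tangent cones.* Let $v\in\bigcap_{i\in J}G_i$. For $i\in J$, $x\in X$ and $t\ge0$, sublinearity gives
$$\varphi_i(x+tv-b_l)\ge\varphi_i(x-b_l)-t\varphi_i(-v)=\varphi_i(x-b_l).$$
Hence $\Omega_J+tv\subset\Omega_J$, and $v\in\hat T_{\Omega_J}(0)$.

Conversely, let $v\notin G_i$ for some $i\in J$, so that $c:=\varphi_i(-v)>0$. For those $l$ with $\iota(l)=i$ put $t_l:=r_l/c$ and $a_l:=b_l-t_lv$. Then $a_l\in\Sigma_l\subset\Omega_J$, $a_l\to0$ and $t_l\to0$, while
$$d(a_l+t_lv,\Omega_J)=d(b_l,\Omega_J)\ge\frac{r_l}2=\frac c2\,t_l.$$
Therefore $v\notin\hat T_{\Omega_J}(0)$, and (4) is proved. $\square$

**Corollary 4.3.** *Let $\emptyset\neq I\subset\mathbb N$, $0<\alpha<\theta\le1$, and let the nonempty sets $Q_i\subset\bar{\mathbf B}^*$, $i\in I$, satisfy* (i) *and* (ii).

(a) *There are closed sets $\Omega_i$, $i\in I$, uniformly transversal at the origin with first constant $\alpha$, such that no finite subfamily with at least two members is strongly tangentially transversal there.*

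(b) *If all the functionals in $\bigcup_iQ_i$ vanish on a common four dimensional subspace, the sets can be chosen so that no such subfamily has the normal intersection property at the origin.*

**Proof.** (a) Take $F=G_i=\{0\}$. By (4), the only nonempty uniform tangent set to $\Omega_i$ at the origin is $\{0\}$. Two copies of $\{0\}$ are not transversal.

(b) Let $F$ be the given subspace. It is proper by (ii). Identify it with $\mathbb R^4$, with unit vectors $\mathbf e_1,\dots,\mathbf e_4$, and take the closed convex cones
$$G_i:=\{(a,s,t,it):\ a\ge0,\ t\ge0,\ s^2\le at\},\qquad i\in I.$$
If $J$ has at least two elements, then $\bigcap_{i\in J}G_i$ is the ray generated by $\mathbf e_1$. Choose $g\in X^*$ with $g(\mathbf e_1)=0$ and $g(\mathbf e_2)=1$. By (4), $g\in N_{\Omega_J}(0)$.

Suppose that $g=\sum_{i\in J}g_i$ with $g_i\in N_{\Omega_i}(0)$. By (4) again, $g_i\le0$ on $G_i$. The numbers $g_i(\mathbf e_1)$ are nonpositive and have sum zero, so they all vanish. Since $(1,s,s^2,is^2)\in G_i$ for every real $s$, we get
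$$s\,g_i(\mathbf e_2)+s^2g_i(\mathbf e_3+i\mathbf e_4)\le0\qquad\text{for all }s\in\mathbb R.$$
Hence $g_i(\mathbf e_2)=0$ for every $i\in J$, which contradicts $g(\mathbf e_2)=1$. $\square$

We will use two sources of sets $Q_i$.

**Example 4.4.** Let $f_1,\dots,f_k\in\bar{\mathbf B}^*$ and $\theta_0>0$ satisfy
$$\Big\|\sum_{i=1}^kt_if_i\Big\|\ge\theta_0\sum_{i=1}^k|t_i|\qquad\text{for all }t\in\mathbb R^k.\tag{7}$$
Put $Q_i:=\{f_i,-f_i\}$. Condition (i) is clear. By (7) and separation, the closure of the convex set $\{(f_1(z),\dots,f_k(z)):z\in\bar{\mathbf B}\}$ contains the cube $[-\theta_0,\theta_0]^k$. The set itself then contains the interior of the cube, so (ii) holds for every $\theta\in(0,\theta_0)$. If $X$ is infinite dimensional, the $f_i$ vanish on a common four dimensional subspace. $\square$

**Example 4.5.** Let $X$ be nonreflexive, let $F\subset X$ be a four dimensional subspace, and let $\theta\in(0,1)$. By Riesz's lemma there is $x^{**}\in X^{**}$ with $\|x^{**}\|=1$ and $d(x^{**},X)>\theta$. For all $i\in\mathbb N$ put
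$$Q_i:=\{f\in\bar{\mathbf B}^*:\ f|_F=0,\ x^{**}(f)>\theta\}.$$
Given $x\in X$, the subspace $E:=F+\mathbb Rx$ is finite dimensional. So the norm of the restriction of $x^{**}$ to the annihilator $E^\perp$ equals $d(x^{**},E)>\theta$. Hence some $f\in Q_i$ vanishes at $x$, which proves that $Q_i\ne\emptyset$ and that (i) holds. Condition (ii) follows from Goldstine's theorem. $\square$

## 5. The number of exceptional sets

**Definition 5.1.** Let $\alpha\in[0,1)$. We denote by $e_X(\alpha)$ the least $e\in\{0,1,\dots,\infty\}$ with the following property. Whenever finitely many closed subsets of $X$ have transversality constant greater than $\alpha$ at a point, one can remove at most $e$ of them and obtain a nonempty family which is strongly tangentially transversal at that point. We define $e^N_X(\alpha)$ in the same way, requiring of the remaining family only the normal intersection property. $\square$

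By Theorem 2.3 we have $e_X^N(\alpha)\le e_X(\alpha)$. The following is our main result.

**Theorem 5.2.** *Let $X$ be a Banach space.*

(a) *If $\dim X=d<\infty$, then $e_X(\alpha)\le d-1$ for all $\alpha\in[0,1)$, with equality for $\alpha<1/d$.*

(b) *If $X$ is a Hilbert space and $\alpha\in(0,1)$, then*
$$e_X(\alpha)=\min\{\dim X-1,\ \lceil\alpha^{-2}\rceil-2\}.$$
*If, moreover, $X$ is infinite dimensional, then $e^N_X(\alpha)=e_X(\alpha)$.*

(c) *Let $X$ be infinite dimensional, reflexive and B-convex, and let $q_0$ be the exponent conjugate to $p(X^*)$. If $X^*$ has type $p>1$ with constant $T$ and $1/p+1/q=1$, then*
$$\lceil\alpha^{-q_0}\rceil-2\le e_X^N(\alpha)\le e_X(\alpha)\le(2T/\alpha)^q\qquad\text{for all }\alpha\in(0,1).$$
*Consequently both numbers are $\alpha^{-q_0+o(1)}$ as $\alpha\to0$.*

(d) *If $X$ is not reflexive or not B-convex, then $e^N_X(\alpha)=e_X(\alpha)=\infty$ for all $\alpha\in[0,1)$.*

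**Proof.** *Upper bounds.* Consider a finite family with transversality constant greater than $\alpha$ at $x_0$. It is transversal with some first constant $\alpha'>\alpha$. By Remark 2.4(a) and (b), the sets which have $x_0$ in their interior can be put aside and restored at the end. So we may assume that there are $n\ge1$ sets and that $x_0$ is a boundary point of each. Removing $n-1$ sets is always enough, by Remark 2.4(a). It is also enough to retain sets with a common hypertangent, by Remark 2.4(c).

If $\dim X=d$, then either $n-1\le d-1$ or Theorem 3.4(c) applies. Hence $e_X(\alpha)\le d-1$.

If $X$ is a Hilbert space, put $r:=\lceil\alpha^{-2}\rceil$, so that $r>(\alpha')^{-2}$. Then either $n-1\le r-2$ or Theorem 3.4(b) applies. Hence $e_X(\alpha)\le r-2$.

In case (c) put $r:=\lfloor(2T/\alpha)^q\rfloor+1$. Then either $n<r$ or Theorem 3.4(a) applies. Hence $e_X(\alpha)\le r-1$.

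*Lower bounds.* Suppose that (7) holds for $k$ functionals and some $\theta_0>\alpha$. Choose $\alpha<\alpha'<\theta<\theta_0$. Example 4.4 and Corollary 4.3, applied with $\alpha'$, give $k$ sets with transversality constant greater than $\alpha$ of which only one can be retained. Thus $e_X(\alpha)\ge k-1$. If $X$ is infinite dimensional, Corollary 4.3(b) gives $e_X^N(\alpha)\ge k-1$ as well.

For (a) take an Auerbach basis of $X^*$. Then $\|\sum t_if_i\|\ge\max|t_i|$, so (7) holds with $k=d$ and $\theta_0=1/d$.

For (b) take $k:=\min\{\dim X,\lceil\alpha^{-2}\rceil-1\}$ orthonormal functionals. They satisfy (7) with $\theta_0=k^{-1/2}>\alpha$.

For (c) take $k:=\lceil\alpha^{-q_0}\rceil-1$. Theorem 2.6 for $Y=X^*$ and Hölder's inequality give (7) with $\theta_0=ck^{-1/q_0}$, which exceeds $\alpha$ when $c$ is close to $1$. The last assertion of (c) follows because $q$ can be taken arbitrarily close to $q_0$.

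In (d) the space is infinite dimensional. If it is not B-convex, then $p(X^*)=1$, and Theorem 2.6 gives (7) for every $k$ and every $\theta_0\in(0,1)$. If it is not reflexive, choose $\alpha<\alpha'<\theta<1$. Example 4.5 and Corollary 4.3(b) give arbitrarily large finite families with transversality constant at least $\alpha'$, of which only one member can be retained. $\square$

**Remark 5.3.** In part (c) only the exponent is determined in general. If $X^*$ has type $p(X^*)$, the two bounds have the same order. For example, for $X=L^s[0,1]$ with $1<s<\infty$, both $e_X(\alpha)$ and $e^N_X(\alpha)$ are of order $\alpha^{-\max\{2,s\}}$ as $\alpha\to0$. $\square$

Proposition 4.5 of [17] derives strong tangential transversality from transversality for convex sets. In a Hilbert space convexity can be replaced by a condition on the constant.

**Corollary 5.4.** *Finitely many closed subsets of a Hilbert space $X$ with transversality constant greater than $1/\sqrt2$ at $x_0$ are strongly tangentially transversal at $x_0$, and they have the normal intersection property there. The number $1/\sqrt2$ cannot be decreased in the first conclusion if $\dim X\ge2$, nor in the second if $\dim X=\infty$.*

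**Proof.** The number $\lceil\alpha^{-2}\rceil-2$ is zero for $\alpha=1/\sqrt2$ and positive for $0<\alpha<1/\sqrt2$. Apply Theorem 5.2(b). $\square$

An advantage of strong tangential transversality, stressed in Remark 5.7 of [17], is that the sets need not be epi-Lipschitz. The next statement shows that this generality has a cost when there are many sets.

**Corollary 5.5.** *Let $n\ge2$ closed subsets of a Hilbert space $X$ contain $x_0$, and let none of them be epi-Lipschitz at $x_0$. Then their transversality constant at $x_0$ is at most $n^{-1/2}$. If $\dim X\ge n$, the bound is attained by strongly tangentially transversal sets.*

**Proof.** The point $x_0$ is a boundary point of each set. If the constant were greater than $n^{-1/2}$, Theorem 3.4(b) with $r=n$ would give a hypertangent to two of the sets.

For sharpness take the hyperplanes $\Omega_i:=u_i^\perp$, where $u_1,\dots,u_n$ are orthonormal. They are not epi-Lipschitz. The choice $z:=-\sum\langle x_i,u_i\rangle u_i$ verifies Definition 2.1 with $\alpha=n^{-1/2}$. Being convex, the sets are strongly tangentially transversal by Proposition 4.5 of [17]. $\square$

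Finally we consider infinite families. If the number of exceptional sets is only required to be finite, B-convexity is no longer needed.

**Theorem 5.6.** *For a Banach space $X$ the following are equivalent:*

(a) *$X$ is reflexive;*

(b) *for every family of closed subsets of $X$ which is uniformly transversal at a point $x_0$, all but finitely many members satisfy* (1) *with the same unit vector $v$ and the same $\beta,\delta>0$;*

(c) *every sequence of closed subsets of $X$ which is uniformly transversal at a point has a finite subfamily with at least two members which has the normal intersection property at that point.*

**Proof.** The implication (b)$\Rightarrow$(c) follows from Remark 2.4(c) and Theorem 2.3. The implication (c)$\Rightarrow$(a) follows from Example 4.5 and Corollary 4.3(b) with $I=\mathbb N$.

Assume (a), and let $(K_i)_{i\in I}$ be the $\alpha$-independent family of Lemma 3.2. It is enough to find a finite set $I_0\subset I$ with
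$$0\notin\overline{\operatorname{co}}\bigcup_{i\notin I_0}K_i.$$
Indeed, separation then gives a unit vector $v\in X$ and $\beta\in(0,1]$ such that $f(v)\ge\beta$ on this union, and Lemma 3.2(b) applies.

Suppose that there is no such $I_0$. By induction we find pairwise disjoint finite sets $J_m\subset I$, $m\in\mathbb N$, such that $\operatorname{co}\bigcup_{i\in J_m}K_i$ contains an element of norm at most $1/m$. So there are independent random vectors $\xi_m$, each taking finitely many values in $\bigcup_{i\in J_m}K_i$, with $\|\mathbb E\xi_m\|\le1/m$.

Let $Y\subset X^*$ be the closed linear span of all their values. It is separable and reflexive, so $Y^*$ has a countable dense subset. For each $h$ in that subset, the random variables $h(\xi_m)$ are independent and uniformly bounded, and their means tend to zero. By the strong law of large numbers, $\frac1m\sum_{j\le m}h(\xi_j)\to0$ almost surely.

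Hence there is a realization $(f_m)$ of $(\xi_m)$ whose averages converge weakly to zero. By Mazur's theorem $0\in\overline{\operatorname{co}}\{f_m:m\in\mathbb N\}$. But the $f_m$ belong to sets $K_i$ with pairwise distinct indices, so all their convex combinations have norm at least $\alpha$. This contradiction proves (b). $\square$
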